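# Distributed second order methods with an almost minimal number of working nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting nodes idle lowers the cost of distributed Newton-like methods in simulations. We determine how much it can save in the worst case, on every connected network of $n$ nodes, up to a factor $n^{o(1)}$. The local costs are convex with $M$-Lipschitz Hessians, their average is $\mu$-strongly convex, and its minimizer has norm at most $R$. Put $K=MR/\mu$. Reaching the region of quadratic convergence takes $n+\mathcal A K^{2/7}$ node activations and $\Delta+\mathcal T K^{2/7}$ rounds, where $\Delta$ is the diameter and $\mathcal A,\mathcal T$ are explicit packing parameters of the network. A single exact method attains both bounds, and also the optimal number of Hessian evaluations. The lower bounds hold for randomized methods with arbitrary messages and adaptive activations. If balls of radius $t$ contain $\Omega(t^{7/5})$ nodes, as in a planar grid, then $\mathcal A=\Theta(n^{5/7})$, just as in the complete graph. By contrast, independent idling on the grid needs $\Omega(n^{3/2}K^{2/7})$ activations, whatever the activation probabilities.

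## I. Introduction

**Context and motivation.** Suppose that the nodes of a network minimize the average of their private convex costs, and that a node pays for each round in which it works. Krklec Jerinkić, Jakovetić, Krejić and Bajović [1], building on the first order method in [2], equip a distributed quasi-Newton method with an idling mechanism. At iteration $k$ each node works with probability $p_k$, independently of the others, and $p_k$ grows to one. They prove R-linear convergence to the solution of a penalized problem, and their simulations show a reduced number of activations.

Two tasks are left open in [1]: to design an exact second order method with idling, and to quantify the savings. Both belong to one question. *How many activations does second order optimization over a given network require, and how much speed must be given up to use so few?*

**Contributions.** We answer this question for costs with Lipschitz Hessians. Consider all families of $N\ge2$ sets of $m$ nodes each, at mutual distances at least $d$. Let $\mathcal A$ be the maximum of $Nd(m/n)^{2/7}$ over these families, and $\mathcal T$ the maximum of $d(m/n)^{2/7}$. Put $\Lambda_\varepsilon=\log_2\log_2(4\mu/(M\varepsilon))$. Up to a factor $n^{o(1)}$, the optimal costs of bringing every node within distance $\varepsilon$ of the solution are

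$$
\begin{aligned}
\text{activations:}&\quad \mathcal A\,K^{2/7}+n\Lambda_\varepsilon,\\
\text{rounds:}&\quad \mathcal T\,K^{2/7}+\Delta\Lambda_\varepsilon,\\
\text{evaluations:}&\quad n^{5/7}K^{2/7}+n\Lambda_\varepsilon .
\end{aligned}\tag{1}
$$

Activations include those of nodes that only relay messages. The factor $n^{o(1)}$ depends on $n$ alone.

Theorem IV.1 gives one method that attains all three bounds, so almost no speed has to be given up. Theorem V.1 gives the lower bounds. Theorem V.2 shows that the savings require coordination: on networks of bounded degree, independent idling cannot produce them.

The main technical step replaces a sum of convex functions by a small random subsample *without leaving the class of convex problems*. The usual Hessian correction of a subsample can destroy convexity. With no Hessian correction, the sample size has to grow with the largest Hessian eigenvalue. The model (6) below avoids both difficulties and can therefore be applied recursively. Its analysis rests on a Lipschitz property of the square root of the Bregman divergence in its base point (Lemma IV.1).

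The setting differs from [1] in several ways. Our nodes exchange matrices, know the graph, and share a random seed, and one of them coordinates. The bounds are uniform in the dimension and in the largest Hessian eigenvalue; when either is small, other methods may be cheaper. The constants are large, and we make no claim about practical performance.

**Brief literature review.** Network Newton [3] and the decentralized cubic Newton methods in [4] keep all nodes working. Newton-type methods with partial activity and local guarantees appear in [5]–[7]. For a single function, the optimal exponent $2/7$ is established in [8]–[11]. Running these optimal methods over a spanning tree costs $nK^{2/7}$ activations in the leading term.

Closest to our work are two recent papers on finite sums. Tsedenov and Kovalev [12] obtain the oracle complexity $\tilde\Theta(n+n^{6/7}\epsilon^{-2/7})$ under mean-square Lipschitz Hessians. Zhang, Chen, Li and Zhang [13] treat individual smoothness. Both work in the oracle model, without a network, and we claim no novelty for the third line of (1) taken alone. The method in [12] samples one component per sequential step, and on a network each step would need a trip to a random node. To our knowledge, the first two lines of (1) are new for general graphs, and the simultaneous attainment of all three is new even for the complete graph. For methods that exchange vectors, see [14], [15] on rounds, [16] on total communication, and [17] on capped participation.

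We use several known ideas. Sampled proximal subproblems and their analysis by stability come from [18], [19], and the gradient correction of a local model from [20]. Recursion on sparsified problems is familiar from [21]. Our acceleration uses the potential of [8], fixed weights with amortized inner loops as in [10], and steps over balls as in [22], [23]. The lower bound combines the cubic chain of [9], its splitting across nodes [14], [15], hidden owners as in [17], and random directions as in [24].

**Paper organization.** Section II sets up the model. Section III presents the method, and Section IV analyzes it. Section V proves the lower bounds. Section VI works out examples, and Section VII concludes.

## II. Model and preliminaries

Subsection II-A states the assumptions and the cost measures. Subsection II-B introduces the network parameters.

### A. Optimization–network model

The $n\ge2$ nodes solve

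$$
\min_{x\in\mathbb R^p}\ f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{2}
$$

where only node $i$ has access to $f_i$.

**Assumption A1.** Each $f_i$ is convex and twice continuously differentiable, with $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$ for all $x,y$. The function $f$ is $\mu$-strongly convex, and its minimizer $\bar x$ satisfies $\|\bar x\|\le R$.

**Assumption A2.** The network $\mathcal G=(\mathcal V,E)$ is undirected and connected, with diameter $\Delta$. The nodes know $\mathcal G,M,\mu,R$ and share a random seed.

Throughout, $K=MR/\mu\ge6$ and $0<\varepsilon\le\mu/M$, so that $\Lambda_\varepsilon\ge1$. We put $\Lambda_n=\log_2(2n)$.

Time is divided into rounds. An active node may exchange messages with its active neighbors, and may evaluate its gradient and Hessian at one point. An idle node does nothing. We count the *rounds*, the *activations* (pairs of a round and a node active in it), and the *evaluations*. Local arithmetic is free.

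The letters $C,c$ denote positive absolute constants whose values may change. We write $\|x\|_B^2=x^TBx$, denote closed Euclidean balls by $\mathbb B(u,s)$, and let

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

For a list $S$ of nodes, possibly with repetitions, $f_S$ is the average of the $f_i$ over $S$.

### B. Network parameters

An *$(N,d,m)$-family* consists of $N\ge2$ sets $V_1,\dots,V_N$ of $m\ge1$ nodes each, at mutual graph distances at least $d$, where $d\ge1$ is an integer. Taking maxima over all families, define

$$
\mathcal A=\max Nd\,(m/n)^{2/7},\qquad \mathcal T=\max d\,(m/n)^{2/7}.
$$

Considering all singletons, two nodes at distance $\Delta$, and two halves of $\mathcal V$, we get

$$
\mathcal A\ge n^{5/7},\qquad \mathcal A\ge\mathcal T\ge\max\{\Delta n^{-2/7},\,1/2\}. \tag{3}
$$

The *zone* of $V_a$ is the set of nodes at distance less than $d/2$ from $V_a$. The zones are disjoint. A path that enters $V_a$ from another set of the family visits at least $d/2$ nodes of the zone of $V_a$. In particular, $Nd\le2n$.

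We will need a standard decomposition; see [25].

**Lemma II.1.** For every integer $d\ge0$, the nodes can be partitioned into clusters, colored with at most $\Lambda_n$ colors, with the following properties. Each cluster lies in a ball of radius at most $d\log_2n$. Clusters of one color are at distance at least $d+1$. The first color covers at least $n/2$ nodes.

*Proof.* Let $U$ be the set of uncolored nodes and pick $v\in U$. Let $U_k$ consist of the nodes of $U$ within distance $kd$ of $v$. The least $k\ge0$ with $|U_{k+1}|\le2|U_k|$ is at most $\log_2n$. Make $U_k$ a cluster, remove $U_{k+1}$ from $U$, and continue until $U$ is empty. This colors at least half of the uncolored nodes. Repeat with a new color. $\square$

## III. Nested Newton method with idling

Subsection III-A explains which nodes work, and Subsection III-B explains what they compute.

### A. Idling mechanism

One node $o$, chosen in Lemma IV.4, is the *root*. All communication consists of *polls*. To poll a list $S$, the root sends a point down a tree that spans $S$. The nodes of $S$ evaluate their derivatives there, and weighted sums of a constant number of vectors and matrices travel back. Each tree node is active $O(1)$ times, and all other nodes idle. A poll of $\mathcal V$ costs $O(n)$ activations, $O(\Delta)$ rounds and $n$ evaluations.

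The lists are nested random samples. Fix an integer $\rho\ge2$, let $J$ satisfy $\rho^J\le\min\{n,K\}<\rho^{J+1}$, and put

$$
\kappa_j=\rho^j/4,\qquad b_j=1152\,\kappa_j,\qquad j=0,\dots,J. \tag{4}
$$

Lists of length $b_J$ are drawn from $\mathcal V$, lists of length $b_{J-1}$ are drawn from those, and so on. All draws are uniform, with replacement. Short lists are polled often and long lists rarely. Up to a factor $n^{o(1)}$, lists of length $b$ will be polled $(K/b)^{2/7}$ times.

### B. The method

A *task* is a problem $\min P$ with $P=q+f_S$. Here $q$ is known to the root, and is the sum of a convex quadratic and the indicator of a nonempty finite intersection $X$ of closed balls. A task comes with numbers $\lambda,r>0$ such that $P$ is $\lambda$-strongly convex and $\operatorname{diam}X\le r$. Its *difficulty* is $Mr/\lambda$. It is *regular* if $q$ itself is $\lambda$-strongly convex.

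A *certificate* is a pair $(y,\gamma)$ with $y\in X$, $\gamma\in\partial P(y)$ and $\|\gamma\|\le\lambda r/8$. It places $y$ within $r/8$ of the minimizer.

Two procedures call each other. The first lowers the difficulty and keeps the list.

**Algorithm 1: $\mathrm{Acc}_j$.** Given a task and a number of stages, perform steps 1–3 in each stage, and then return any point of $X$.

1. Set $T=\lceil(64Mr/(\lambda\kappa_j))^{2/7}\rceil$, $\alpha=\kappa_j\sqrt T/(2Mr)$, and
$$A_t=\alpha t^3,\quad a_t=A_t-A_{t-1},\quad \lambda_t=A_t/a_t^2,\quad s_t=\kappa_j\lambda_t/(2M).$$
Pick $x_0=v_0\in X$.
2. For $t=1,\dots,T$:
   - (a) Set $y_t=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t$ and $\Psi_t=P+\frac{\lambda_t}2\|\cdot-y_t\|^2$. Let $u$ be the projection of $y_t$ onto $X$.
   - (b) The restriction of $\Psi_t$ to $\mathbb B(u,s_t)$ is a regular task with parameters $\lambda_t,2s_t$ and difficulty $\kappa_j$. Obtain a certificate $(u^+,\gamma)$ for it from $\mathrm{Samp}_j$. If $\|u^+-u\|=s_t$, set $u=u^+$ and repeat (b).
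   - (c) Set $x_t=u^+$, $g_t=\gamma-\lambda_t(x_t-y_t)$ and $v_t=v_{t-1}-a_tg_t$.
3. Replace $X$ by $X\cap\mathbb B(x_T,r/4)$ and $r$ by $r/2$.

The second procedure shortens the list and at most doubles the difficulty. Write $F=f_S$ and let $\ell\ge0$. The *Newton step* from $w\in X$ is the pair

$$
\begin{aligned}
y&=\arg\min_u\Big\{q(u)+\langle\nabla F(w),u\rangle+\tfrac12\|u-w\|^2_{\nabla^2F(w)+\ell I}\Big\},\\
\gamma&=\nabla F(y)-\nabla F(w)-(\nabla^2F(w)+\ell I)(y-w).
\end{aligned}\tag{5}
$$

It takes two polls of $S$, and $\gamma\in\partial P(y)$ by the optimality condition for $y$.

For $\ell>0$, put $H_i=\nabla^2f_i(y)$ and $B_i=H_i(H_i+\ell I)^{-1}H_i$, and let $B$ be the average of the $B_i$ over $S$. The matrix $B_i$ nearly retains the eigenvalues of $H_i$ well above $\ell$ and suppresses those well below. For a list $S'$ drawn from $S$, the *sampled model* at $y$ is

$$
\widehat P(x)=q(x)+F(y)+\langle\nabla F(y),x-y\rangle+2D_{f_{S'}}(x,y)+4\|x-y\|_B^2 . \tag{6}
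$$

The poll of $S$ at $y$ can also collect $B$ and $\nabla f_{S'}(y)$. Minimizing $\widehat P/2$ is then a task on the list $S'$, with parameters $\lambda/2$ and $r$.

**Algorithm 2: $\mathrm{Samp}_j$.** The input is a regular task of difficulty at most $\kappa_j$. The integer $k_0=O(\Lambda_n)$ is fixed in Lemma IV.2.

1. Set $\ell=0$ if $j=0$, and $\ell=2Mr$ otherwise. Let $(y,\gamma)$ be the Newton step from any point of $X$.
2. If $j\ge1$, repeat $k_0$ times:
   - (a) Draw a fresh list $S'$ of length $b_j$ from $S$.
   - (b) Apply $\mathrm{Acc}_{j-1}$ with $k_0$ stages to $\widehat P/2$, obtaining $w$.
   - (c) Replace $(y,\gamma)$ by the Newton step from $w$.
3. If $\|\gamma\|\le\lambda r/8$, return $(y,\gamma)$. Otherwise declare failure.

A *block* is one call of $\mathrm{Samp}_J$ together with all calls below it.

**Algorithm 3: nested Newton method with idling.**

1. Apply $\mathrm{Acc}_J$ with $\lceil\log_2(2K)\rceil$ stages to $f$ on $\mathbb B(0,R)$, with $\lambda=\mu$ and $r=2R$. Whenever a failure occurs inside a block, repeat that block with fresh lists.
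2. From the resulting point, take $\lceil\Lambda_\varepsilon\rceil$ ordinary Newton steps on $f$, polling all nodes.
3. Broadcast the last iterate.

**Remark.** Idle nodes never need to listen. Lemma IV.3 gives a deterministic bound $Q$ on the number of calls made in step 2(b) of Algorithm 2. We pad that step to exactly $Q$ calls, and finish a failed block with dummy data. The activation pattern of a block then depends only on the graph and the seed, and the patterns of different blocks are i.i.d. Each block, and also step 2 of Algorithm 3, starts with a poll of all nodes, in which the root announces what follows.

## IV. Convergence analysis

Subsection IV-A proves three inequalities for convex functions with Lipschitz Hessians. Subsections IV-B and IV-C analyze Algorithms 2 and 1. Subsection IV-D bounds the cost of a poll, and Subsection IV-E combines these results.

### A. Bregman divergences under Lipschitz Hessians

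**Lemma IV.1.** Let $\phi$ be convex on $\mathbb R^p$ with an $M$-Lipschitz Hessian. Let $X$ be convex with diameter at most $r$, and let $\ell=2Mr$. For $y\in X$, put $H=\nabla^2\phi(y)$ and $B=H(H+\ell I)^{-1}H$. Then, for all $x,x',u\in X$:

- (a) $\|x-y\|_B^2\le8D_\phi(x,y)$;
- (b) $\|\nabla\phi(x)-\nabla\phi(y)-B(x-y)\|^2\le18\,\ell\,D_\phi(x,y)$;
- (c) $D_\phi(u,x')\le\frac98D_\phi(u,x)+27\|x-x'\|^2_{H+\ell I}$.

*Proof.* Put $h=x-y$, $D=D_\phi(x,y)$ and $e=\nabla\phi(x)-\nabla\phi(y)-Hh$. The function $\omega(z)=D_\phi(x+z,y+z)$ is nonnegative, and

$$\nabla\omega(z)=\int_0^1\big[\nabla^2\phi(y+z+th)-\nabla^2\phi(y+z)\big]h\,dt$$

is Lipschitz with constant $2M\|h\|\le\ell$. Since $\nabla\omega(0)=e$, we have $0\le\omega(-e/\ell)\le D-\|e\|^2/(2\ell)$. Thus $\|e\|^2\le2\ell D$.

Now take $z=-(H+\ell I)^{-1}Hh$ and $\beta=\|h\|_B^2$. Then $\|z\|\le r$ and $\beta=\|z\|^2_{H+\ell I}=-\langle Hh,z\rangle$. Taylor's formula gives

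$$D_\phi(x+z,x)\le\tfrac12\|z\|_H^2+\big(\tfrac{Mr}2+\tfrac{Mr}6\big)\|z\|^2=\tfrac\beta2-\tfrac\ell6\|z\|^2 .$$

Hence

$$0\le D_\phi(x+z,y)=D+\langle Hh+e,z\rangle+D_\phi(x+z,x)\le D-\tfrac\beta2+\tfrac{3}{2\ell}\|e\|^2\le4D-\tfrac\beta2,$$

which is (a). The vector in (b) equals $e-\ell z$, and $\ell^2\|z\|^2\le\ell\beta\le8\ell D$. As $(\sqrt2+\sqrt8)^2=18$, claim (b) follows.

For (c), let $\psi(v)=D_\phi(u,v)$, so that $\nabla\psi(v)=\nabla^2\phi(v)(v-u)$. Claim (a) with base point $v\in X$ reads

$$\|\nabla\psi(v)\|^2_{(\nabla^2\phi(v)+\ell I)^{-1}}\le8\psi(v).$$

Moreover, $\nabla^2\phi(v)+\ell I\preceq\frac32(H+\ell I)$. Differentiating $\sqrt{\psi+\tau}$ along the segment from $x$ to $x'$ and letting $\tau\downarrow0$, we obtain

$$\sqrt{\psi(x')}\le\sqrt{\psi(x)}+\sqrt3\,\|x-x'\|_{H+\ell I}.$$

Square this and use $(a+b)^2\le\frac98a^2+9b^2$. $\square$

### B. Linear convergence of the sampled models

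We next show that a sample size proportional to the difficulty suffices, however large the Hessians are.

**Lemma IV.2.** Let $k_0=\lceil C\Lambda_n\rceil$ with $C$ large enough, and let $1\le j\le J$. Suppose that step 2(b) of $\mathrm{Samp}_j$ always gives a point $w\in X$ within distance $\xi=2^{-k_0}r$ of the minimizer of $\widehat P$. Then the test in step 3 fails with probability at most $1/(2n)$.

*Proof.* Let $x^*$ minimize $P$. Write $b=b_j$, $D=D_F$, $D_i=D_{f_i}$ and $\widehat D=D_{f_{S'}}$. By (4), $b\lambda\ge576\ell$. We follow the two quantities

$$G=P(y)-P(x^*),\qquad W=D(x^*,y)$$

through one pass of step 2, conditionally on the past. The minimizer $x$ of $\widehat P$ satisfies, for all $u\in X$,

$$
\widehat P(u)\ge\widehat P(x)+\tfrac\lambda2\|u-x\|^2+2\widehat D(u,x)+4\|u-x\|_B^2. \tag{7}
$$

*Step 1: stability.* Let $i$ be the first entry of $S'$. Let $x'$ minimize the model in which this entry is replaced by an independent copy, and put $v=x'-x$. The point $x'$ has the law of $x$ and is independent of $i$. Define

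$$\bar d=\mathbb E D(x,y),\qquad \beta=\mathbb E\|x-y\|_B^2,\qquad \delta=\mathbb E[D_i(x',y)-D_i(x,y)].$$

By exchangeability, $\delta=\bar d-\mathbb E\widehat D(x,y)\le\bar d$.

Add (7) at $u=x'$ to the corresponding inequality for the second model at $u=x$. Taking expectations and using the symmetry between the two models gives

$$\delta\ge\tfrac{b\lambda}4\mathbb E\|v\|^2+\mathbb E D_i(x',x).$$

On $X$ we have $\nabla^2f_i\succeq H_i-\frac\ell2I$, so $D_i(x',x)\ge\frac12\|v\|^2_{H_i}-\frac\ell4\|v\|^2$. Therefore

$$
\delta\ge\tfrac12\mathbb E\|v\|^2_{H_i+\ell I}+\tfrac{b\lambda}8\mathbb E\|v\|^2. \tag{8}
$$

In the other direction, convexity, Young's inequality and Lemma IV.1(b) give

$$
\begin{aligned}
D_i(x',y)-D_i(x,y)&\le\langle\nabla f_i(x')-\nabla f_i(y),v\rangle\\
&\le\|x'-y\|^2_{B_i}+\tfrac14\|v\|^2_{B_i}+\tfrac{72\ell}{b\lambda}D_i(x',y)+\tfrac{b\lambda}{16}\|v\|^2 .
\end{aligned}
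$$

Since $B_i\preceq H_i+\ell I$, the two terms in $v$ have total expectation at most $\delta/2$, by (8). Thus $\delta\le2\beta+\bar d/4$.

*Step 2: descent.* From (6),

$$
\mathbb E\widehat P(x)=\mathbb EP(x)-\bar d+2(\bar d-\delta)+4\beta\ge\mathbb EP(x)+\bar d/2. \tag{9}
$$

Let $\pi=P(y)-\mathbb EP(x)$. Since $\widehat P(x)\le\widehat P(y)=P(y)$, we have $0\le\bar d\le2\pi$. Lemma IV.1(a) and (8) now give

$$
\beta\le16\pi,\qquad \mathbb E\|v\|^2_{H_i+\ell I}\le4\pi. \tag{10}
$$

*Step 3: contraction of $W$.* We have $\mathbb E\widehat P(x^*)=P(x^*)+W+4\|x^*-y\|_B^2$. By Lemma IV.1(a) and (10),

$$4\,\mathbb E\big[\|x^*-y\|_B^2-\|x^*-x\|_B^2\big]\le\tfrac1{64}\|x^*-y\|_B^2+1024\beta\le\tfrac18W+2^{14}\pi .$$

So (7) at $u=x^*$, together with (9), yields

$$
\mathbb EP(x)-P(x^*)+2\,\mathbb E\widehat D(x^*,x)\le\tfrac98W+2^{14}\pi. \tag{11}
$$

Lemma IV.1(c) transfers this bound from the sample to the whole list:

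$$
\mathbb ED(x^*,x)=\mathbb ED_i(x^*,x')\le\tfrac98\mathbb E\widehat D(x^*,x)+108\pi\le\tfrac{81}{128}W+2^{14}\pi. \tag{12}
$$

*Step 4: the Newton step.* Let $(y^+,\gamma^+)$ be the Newton step from $w$, and put $U=\nabla^2F(w)+\ell I$. Up to an additive constant, the function minimized in (5) lies between $P+\frac\ell3\|\cdot-w\|^2$ and $P+\ell\|\cdot-w\|^2$ on $X$. Hence, for all $u\in X$,

$$
P(y^+)+\tfrac12\|u-y^+\|_U^2+\tfrac\ell3\|y^+-w\|^2\le P(u)+\ell\|u-w\|^2. \tag{13}
$$

Take $u=x$ and put $\pi'=\mathbb E[P(x)-P(y^+)]+\ell\xi^2$. Then

$$
\mathbb E\|x-y^+\|_U^2\le2\pi',\qquad \ell\,\mathbb E\|y^+-w\|^2\le3\pi'. \tag{14}
$$

*Step 5: the potential.* Let $G^+,W^+$ be the values of $G,W$ at $y^+$. Put $C_1=2^{15}$ and

$$\Pi=\pi+\pi'=G-\mathbb EG^++\ell\xi^2.$$

Both $\pi$ and $\pi'$ are nonnegative. Lemma IV.1(c) for $F$, with (12) and (14), gives the first inequality below, and (11) gives the second:

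$$\mathbb EW^+\le\tfrac34W+C_1\Pi,\qquad G\le\tfrac98W+C_1\Pi .$$

Let $\Phi=W+2C_1G$. The second inequality implies $\Phi\le10C_1(\frac14W+C_1\Pi)$. With $\theta=1/(10C_1)$, the first then implies

$$\mathbb E\Phi^+\le\Phi-\big(\tfrac14W+C_1\Pi\big)+2C_1\ell\xi^2\le(1-\theta)\Phi+2C_1\ell\xi^2 .$$

Apply (13) with $u=x^*$ to the initial Newton step. Since $\nabla^2F\preceq U$ on $X$, it shows that initially $G+W\le\ell r^2$. After $k$ passes, therefore,

$$\mathbb EG\le(1-\theta)^k\ell r^2+\ell\xi^2/\theta.$$

Finally, $\|\gamma^+\|\le2\ell\|y^+-w\|$ by (5), and $\pi'\le G+\ell\xi^2$. By (14), the last $\gamma$ satisfies

$$\mathbb E\|\gamma\|^2\le12\,\ell^2r^2\big[(1-\theta)^{k_0-1}+2\cdot4^{-k_0}/\theta\big].$$

As $\ell\le2\kappa_j\lambda\le n\lambda$, Markov's inequality proves the claim. $\square$

### C. Acceleration

**Lemma IV.3.** Run $\mathrm{Acc}_j$ with $k$ stages on a task of difficulty at most $\kappa$, and suppose that every call of $\mathrm{Samp}_j$ returns a certificate. Then the output lies within $2^{-k}r$ of the minimizer, and the number of calls is at most $C\big(k+(\kappa/\kappa_j)^{2/7}\big)$.

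*Proof.* First consider step 2(b), with $s=s_t$ and $w=\arg\min\Psi_t$. A certificate has $\|\gamma\|\le\lambda_ts/4$. Since the center $u$ lies in $X$, the sum rule gives $\gamma=g+\nu(u^+-u)$, where $g\in\partial\Psi_t(u^+)$, $\nu\ge0$, and $\nu=0$ unless $\|u^+-u\|=s$.

If $\|u^+-w\|>s/4$, then

$$\nu\langle u-u^+,u^+-w\rangle=\langle g-\gamma,u^+-w\rangle\ge\lambda_t\|u^+-w\|\big(\|u^+-w\|-s/4\big)>0 .$$

In that case $\|u^+-u\|=s$ and $\|u^+-w\|^2\le\|u-w\|^2-s^2$.

If instead $\|u^+-w\|\le s/4$, then the next task, if there is one, has minimizer $w$. Its answer lies within $s/2$ of its center, and the loop ends.

On exit, $\gamma\in\partial\Psi_t(x_t)$. Thus $g_t\in\partial P(x_t)$ and $\|x_t-w\|\le s/4$. The first center is no farther from $w$ than $y_t$ is. So the loop makes at most $3+2\|x_t-y_t\|^2/s_t^2$ calls.

Let $x^*$ minimize $P$, and put $E_t=A_t(P(x_t)-P(x^*))+\frac12\|v_t-x^*\|^2$. The subgradient inequality at $x_t$, applied to $x_{t-1}$ and to $x^*$, gives

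$$E_t-E_{t-1}\le A_t\langle g_t,x_t-y_t\rangle+\tfrac{a_t^2}2\|g_t\|^2=\tfrac{a_t^2}2\big(\|\gamma\|^2-\lambda_t^2\|x_t-y_t\|^2\big).$$

Since $\alpha t^2\le a_t\le3\alpha t^2$, the number $a_t\lambda_ts_t=\kappa_jA_t^2/(2Ma_t^3)$ lies between $r/(27\sqrt T)$ and $r/\sqrt T$. Summing over $t$,

$$E_T+\frac{r^2}{1458\,T}\sum_{t=1}^T\frac{\|x_t-y_t\|^2}{s_t^2}\le\frac{r^2}2+\frac{r^2}{32}\le r^2 .$$

Hence the stage makes at most $3000T$ calls. Also $\frac\lambda2\|x_T-x^*\|^2\le r^2/A_T$, and the choice of $T$ gives $\|x_T-x^*\|\le r/4$. Step 3 therefore preserves the minimizer and halves the difficulty. Summing over the stages proves the lemma. $\square$

### D. The cost of a poll

**Lemma IV.4.** The root can be chosen so that, for every $b\ge1$, a poll of $b$ independent uniform nodes costs in expectation at most $C\Lambda_n^3\mathcal A\,b^{2/7}$ activations, $C\Lambda_n\mathcal T\,b^{2/7}$ rounds, and $n^{5/7}b^{2/7}$ evaluations.

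*Proof.* There are at most $\min\{n,b\}\le n^{5/7}b^{2/7}$ evaluations. For the other bounds we use

$$
\sum_{t\ge1}\min\{1,(a/t)^{7/2}\}\le\tfrac75a,\qquad a>0. \tag{15}
$$

Apply Lemma II.1 with $d=\lfloor2\mathcal T\rfloor$. Suppose that all clusters of the first color had at most $n/4$ nodes. They could then be split into two groups of at least $n/8$ nodes each, giving $\mathcal T\ge(d+1)8^{-2/7}>\mathcal T$. So some ball of integer radius $t_0\le2\mathcal T\Lambda_n$ contains more than $n/4$ nodes. Let the root $o$ be its center.

For $t\ge1$, pair this ball with the set of nodes at distance at least $t_0+t$ from $o$. The definition of $\mathcal T$ shows that this set has at most $4n(\mathcal T/t)^{7/2}$ elements. Let $h$ be the largest distance from $o$ to a sampled node. A union bound and (15) give

$$\mathbb Eh\le t_0+\tfrac75\mathcal T(4b)^{2/7}\le C\Lambda_n\mathcal Tb^{2/7}.$$

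Join each sampled node by a shortest path to the nearest among $o$ and the earlier sampled nodes. Let $\nu_s$ be the number of these paths of length at least $s$. Their total length is $e=\sum_{s=1}^h\nu_s$, and the sampled nodes counted by $\nu_s$ are at mutual distances at least $s$.

Apply Lemma II.1 with $d=\lfloor s/(2\Lambda_n)\rfloor$. The clusters have diameter less than $s$, so $\nu_s$ is at most the number of clusters that the sample hits. Let $m_1\ge m_2\ge\cdots$ be the cluster sizes in one color. For $k\ge2$, the definition of $\mathcal A$ gives $k(d+1)(m_k/n)^{2/7}\le\mathcal A$. By (15), the expected number of clusters of this color that are hit, apart from the largest, is at most $\frac75\mathcal Ab^{2/7}/(d+1)$. Consequently,

$$\mathbb Ee\le\Lambda_n\mathbb Eh+\sum_{s=1}^n\frac{3\Lambda_n^2\mathcal Ab^{2/7}}s\le C\Lambda_n^3\mathcal Ab^{2/7}.$$

It remains to make the tree shallow, which we do as in [26]. Traverse the union of the paths by a walk from $o$ of length at most $2e$. On reaching a sampled node more than $h$ steps after the last shortcut (or the start), add a shortest path from that node to $o$. This adds at most $2e$ edges and puts every sampled node within $2h$ of $o$. Poll along a shortest-path tree from $o$ to the sampled nodes in this subgraph. This takes $O(1+e)$ activations and $O(1+h)$ rounds. $\square$

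### E. Main result

**Theorem IV.1.** Let Assumptions A1 and A2 hold, and let $\rho=\lceil\exp(C\sqrt{\Lambda_n\ln\Lambda_n})\rceil$ with $C$ large enough. Algorithm 3 stops almost surely, and every node then holds a point within $\varepsilon$ of $\bar x$. Its expected numbers of activations, rounds and evaluations are at most the respective quantities in (1), multiplied by

$$\chi_n=\exp\big(O(\sqrt{\Lambda_n\ln\Lambda_n})\big)=n^{o(1)}.$$

*Proof.* Until the last step we use only that $\rho\ge C\Lambda_n^4$ with $C$ large. By Lemma IV.3, step 2(b) of Algorithm 2 makes at most $Q\le C\rho^{2/7}$ calls. Hence $k_0Q\le\rho$.

*Failures.* Let $\varphi_j$ be the supremum, over admissible tasks, of the probability that a failure occurs in or below a call of $\mathrm{Samp}_j$. For $j=0$ we have $\|\gamma\|\le Mr^2/2\le\lambda r/8$, so $\varphi_0=0$.

For $j\ge1$, compare the call with one that substitutes the exact minimizer of $\widehat P$ whenever step 2(b) meets a failure. Lemma IV.2 applies to the modified call, and the two calls agree unless a lower call fails. So $\varphi_j\le1/(2n)+k_0Q\varphi_{j-1}$, and $\varphi_J\le\rho^J/(2n)\le1/2$. The expected number of blocks is therefore at most

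$$
C\big(\log K+(K/\rho^J)^{2/7}\big)\le C\Lambda_n(K/\rho^J)^{2/7}. \tag{16}
$$

*Accuracy.* Step 1 of Algorithm 3 uses only valid certificates, so it ends within $\mu/M$ of $\bar x$. An ordinary Newton step replaces $\frac M{2\mu}\|x-\bar x\|$ by at most its square. Thus step 2 ends within $\varepsilon$ of $\bar x$.

*Polls of all nodes.* By (16) and the choice of $J$, their expected number is at most

$$C\Lambda_n^2\rho^{2/7}\big(1+(K/n)^{2/7}\big)+C\Lambda_\varepsilon .$$

By (3), their costs are at most $C\Lambda_n^2\rho^{2/7}$ times the quantities in (1).

*Polls of samples.* For $j<J$, a block contains $(k_0Q)^{J-j}$ calls of $\mathrm{Samp}_j$. Each polls a list of length $b_{j+1}$ at most $2k_0+2$ times. Such a list consists of entries of an i.i.d. uniform list, taken at positions that are independent of the entries. Lemma IV.4 therefore applies with $b\le b_{j+1}$.

Let $\mathcal X$ stand for $\mathcal A$, $\mathcal T$ or $n^{5/7}$, according to the cost measure. The expected cost of these polls in one block is at most

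$$
C\Lambda_n^4\,\mathcal X\sum_{j<J}(C\Lambda_n\rho^{2/7})^{J-j}\rho^{2(j+1)/7}\le(C\Lambda_n)^{J+4}\rho^{2(J+1)/7}\mathcal X. \tag{17}
$$

Whether a block is run depends only on the earlier blocks. By Wald's identity we may multiply (16) and (17), which gives $(C\Lambda_n)^{J+5}\rho^{2/7}\mathcal XK^{2/7}$. Since $J\le\ln n/\ln\rho$, the stated choice of $\rho$ makes the prefactor at most $\chi_n$. $\square$

If step 2 of Algorithm 3 is continued, the iterates converge quadratically to the exact solution of (2).

## V. Lower bounds

Subsection V-A describes the admissible methods and the hard costs. Subsection V-B shows that (1) cannot be improved, and Subsection V-C treats independent idling.

### A. Admissible methods and hard costs

We allow much more than Algorithm 3 uses.

**Assumption A3.** Before each round, a scheduler that sees all node states and all random bits selects the active nodes and the number of evaluations each will make. An active node reads the complete states of all its neighbors, active or not, as of the previous round. It then queries $(f_i,\nabla f_i,\nabla^2f_i)$ at adaptively chosen points and updates its state by any measurable rule. Idle nodes keep their states. The costs are accessible only through these queries, and each node's output is determined by its final state. The number of rounds, the number of queries, and the norms of the queries and outputs have finite bounds that do not depend on $p$.

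A method *succeeds* if, on every instance satisfying A1, all outputs lie within $\varepsilon$ of $\bar x$ with probability at least $3/4$. Algorithm 3, cut off at four times its bound on the expected number of rounds, satisfies A3 and succeeds.

Fix an $(N,d,m)$-family, and let

$$H=\max\Big\{1,\ \big\lfloor(Km/(24n))^{2/7}\big\rfloor,\ \big\lfloor\Lambda_\varepsilon-\log_2\log_2(32n)\big\rfloor+1\Big\}.$$

Take orthonormal vectors $u_1,\dots,u_H\in\mathbb R^p$ and write $z_t=\langle u_t,x\rangle$. Define the *links*

$$\psi_1=-\tfrac nm\,a z_1,\qquad \psi_t=\tfrac M{36}(z_{t-1}-z_t-\eta)_+^3\quad(2\le t\le H).$$

Link $t$ is given to the set $V_{\sigma_t}$, where $\sigma_t\in\{1,\dots,N\}$:

$$
f_i(x)=\tfrac\mu2\|x\|^2+\sum_{t:\ i\in V_{\sigma_t}}\psi_t(x). \tag{18}
$$

**Lemma V.1.** There are $a>0$ and $\eta\in(0,\varepsilon]$, independent of $p$, the $u_t$ and the $\sigma_t$, such that the costs (18) satisfy A1 and $\langle u_H,\bar x\rangle>2\varepsilon$.

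*Proof.* Each $f_i$ is $\mu$-strongly convex. The vectors $w_t=u_{t-1}-u_t$ have norm $\sqrt2$ and satisfy $\sum_tw_tw_t^T\preceq4I$. So the Hessians are Lipschitz with constant $\frac M6\cdot4\sqrt2<M$.

Put $M'=Mm/(12n)$. For $\eta=0$,

$$f=\tfrac\mu2\|x\|^2-az_1+\tfrac{M'}3\sum_{t\ge2}(z_{t-1}-z_t)_+^3 .$$

Define $c_0=3\varepsilon M'/\mu$ and $c_{k+1}=c_k+\sqrt{c_0+\dots+c_k}$. Set $z_{H-k}=\mu c_k/M'$ and $a=\mu\sum_tz_t$. Then $M'(z_{t-1}-z_t)^2=\mu\sum_{s\ge t}z_s$ for $t\ge2$. These are the optimality conditions, so $\sum_tz_tu_t$ is the minimizer, and $z_H=3\varepsilon$.

We claim that its norm is at most $R/2$, that is, $\|(c_0,\dots,c_{H-1})\|\le Km/(24n)$. We check the three possible values of $H$.

If $H=1$, the claim follows from $3\varepsilon\le3R/K\le R/2$.

For the second value, $c_0\le1$, and induction gives $c_k\le(k+1)^3$. The norm is then at most $H^{7/2}$, as required.

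For the third value, note that $c_0\le2^{-2^{\Lambda_\varepsilon}}$. As long as $c_k\le1/4$, we have $2c_k\le c_{k+1}\le c_k+\sqrt{2c_k}\le2\sqrt{c_k}$. By induction, $c_k\le4c_0^{2^{-k}}\le1/(8n)$ for $k<H$. The norm is at most $2c_{H-1}\le1/(4n)\le K/(24n)$.

The minimizer depends continuously on $\eta$, so a small $\eta>0$ works. $\square$

### B. Optimality of the method

**Theorem V.1.** Let A2 hold, and put $\Lambda'=\max\{1,\Lambda_\varepsilon-\log_2\log_2(32n)\}$. For every method that satisfies A3 and succeeds, the worst-case expected numbers of activations, rounds and evaluations are at least

$$c\,(\mathcal AK^{2/7}+n\Lambda'),\qquad c\,(\mathcal TK^{2/7}+\Delta\Lambda'),\qquad c\,(n^{5/7}K^{2/7}+n\Lambda'),$$

respectively.

Since $\Lambda'\ge\Lambda_\varepsilon/(1+\log_2\log_2(32n))$, these bounds match Theorem IV.1 up to $n^{o(1)}$.

*Proof.* Fix a family. Draw $(u_t)$ as a uniformly random orthonormal frame, and draw the $\sigma_t$ independently and uniformly.

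*Step 1: levels.* All nodes start at level 0. An active node first takes the largest level that it or a neighbor had in the previous round. A query made at level $k<H$ raises the level to $k+1$ if the node lies in $V_{\sigma_{k+1}}$. In the *ideal* execution, a query made at level $k$ is answered with the links $t\ge k+2$ deleted.

Fix the random bits, the $\sigma_t$, and a schedule, that is, a sequence of active sets and query counts. The levels are then determined. By induction, in the ideal execution the state, query or output of a node at level $k$ is a function of $u_1,\dots,u_k$ alone. For such a point $x$ and $t>k$,

$$\mathbb E\big[\langle u_t,x\rangle^2\mid u_1,\dots,u_k\big]\le\|x\|^2/(p-H).$$

The number of schedules, of choices of the $\sigma_t$, and of queries is bounded independently of $p$. So for large $p$, with probability at least $11/12$, all these inner products have absolute value below $\eta/2$, simultaneously for all schedules and all $\sigma_t$. Call this event *good*.

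On the good event, the deleted links vanish near the query points. The true and ideal executions therefore coincide, also under an adaptive scheduler. Moreover, by Lemma V.1, a node whose final level is below $H$ has error greater than $\varepsilon$. Let $\mathcal E$ be the event that the good event holds and all nodes reach level $H$. Then $\Pr(\mathcal E)\ge2/3$.

*Step 2: searching for a link.* Fix $t$. Say that $V_a$ is *tested* when one of its nodes makes a query at level $t-1$. Consider the ideal execution with the links $t,\dots,H$ removed altogether and the levels capped at $t-1$. Rank the $N$ sets by the round of their first test in this execution, with untested sets last and ties broken by index.

This ranking does not depend on $\sigma_t$, so the rank of $V_{\sigma_t}$ is uniform. Let $\mathcal E_t$ be the part of $\mathcal E$ on which this rank exceeds $N/2$. Then $\Pr(\mathcal E_t)\ge1/6$.

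Let $k_t$ be the first round in which level $t$ appears in the ideal execution. The two executions agree before round $k_t$, and they test the same sets in that round. Hence, on $\mathcal E_t$, more than $N/2$ sets are tested by the end of round $k_t$. In particular, more than $N/2$ queries are made at level $t-1$.

*Step 3: transport.* Let $t\ge2$. Level $t-1$ is created only inside $V_{\sigma_{t-1}}$, and first in round $k_{t-1}$. To reach another set, it must travel along a path whose nodes, after the first, are active in strictly increasing rounds later than $k_{t-1}$.

On $\mathcal E_t$, it reaches at least $\lfloor N/2\rfloor$ other sets by round $k_t$. So $k_t-k_{t-1}\ge d$. Since the zones are disjoint, the rounds in $(k_{t-1},k_t]$ contain at least $\lfloor N/2\rfloor d/2$ activations.

To cover the case $H=1$, note that on $\mathcal E$ level $H$ reaches every node. This needs at least $d$ rounds and at least $n\ge Nd/2$ activations.

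Summing over $t$, the expected numbers of activations, rounds and evaluations are at least

$$cNdH,\qquad cdH,\qquad cNH.$$

Finally, $H\ge c(Km/n)^{2/7}$ and $H\ge\Lambda'$. Apply the three bounds to the families that attain $\mathcal A$ and $\mathcal T$, to the family of all singletons, and to two nodes at distance $\Delta$. Each term of the theorem is thereby attained on some instance, and a maximum of two terms is at least half of their sum. $\square$

### C. Independent idling

We now restrict the schedule to the mechanism of [1], [2], leaving the updates arbitrary. The method runs for a prescribed number of iterations, each of at most $\nu$ rounds. In iteration $k$ each node is active with a prescribed probability $p_k$, independently across nodes and iterations. Let $\beta_\nu$ be the largest number of nodes in a ball of radius $\nu$.

**Theorem V.2.** Suppose that such a method satisfies A3 and succeeds, and that $\mathcal TK^{2/7}\ge C\nu\Lambda_n$. Then its expected number of activations is at least

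$$n\sum_kp_k\ \ge\ \frac{c\,n\,\mathcal TK^{2/7}}{\nu\beta_\nu}.$$

*Proof.* Take a family with $N=2$ that attains $\mathcal T$, and let the $\sigma_t$ alternate. Step 1 of the previous proof shows that all nodes reach level $H$ with probability at least $2/3$.

Trace this level back from a node of the set that does not own link $H$. This gives a walk of at least $dH$ hops, made in strictly increasing rounds. Keep only the last node reached in each iteration. With $h=\lceil dH/\nu\rceil$, we obtain nodes $w_0,\dots,w_h$ such that consecutive ones are within distance $\nu$, and $w_1,\dots,w_h$ are active in strictly increasing iterations.

Put $\Sigma=\sum_kp_k$. A union bound gives

$$\tfrac23\le n\beta_\nu^h\,\Sigma^h/h!\le n\,(e\beta_\nu\Sigma/h)^h .$$

Since $h\ge c\mathcal TK^{2/7}/\nu\ge\Lambda_n$, it follows that $\Sigma\ge h/(2e\beta_\nu)$. $\square$

Running Algorithm 3 with every node awake in every round costs $n^{1+o(1)}\mathcal TK^{2/7}$ activations in the term that depends on $K$. For bounded degree and bounded $\nu$, independent idling therefore saves at most a factor $n^{o(1)}$ in this term.

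## VI. Examples

We first ask how many nodes have to work at the same time.

**Corollary VI.1.** Suppose that at most $\bar n\ge2$ nodes may be active in a round. Up to a factor $n^{o(1)}$, the optimal number of rounds is

$$(\mathcal T+\mathcal A/\bar n)K^{2/7}+(\Delta+n/\bar n)\Lambda_\varepsilon .$$

*Proof.* The number of rounds is at least the number of activations divided by $\bar n$, so the lower bound follows from Theorem V.1. For the upper bound, split each round of a poll into rounds with at most $\lfloor\bar n/2\rfloor$ transmissions or evaluations. $\square$

Thus about $\mathcal A/\mathcal T$ working nodes are necessary and sufficient for full speed outside the region of quadratic convergence. Near the solution, each doubling of the number of correct digits takes of order $n$ activations. This supports the principle of [1] that all nodes should eventually work.

**Corollary VI.2.** If every ball of radius $t\le\Delta$ contains $\Omega((t+1)^{7/5})$ nodes, then $\mathcal A=\Theta(n^{5/7})$.

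*Proof.* In an $(N,d,m)$-family, each zone has at least $\max\{m,\Omega(d^{7/5})\}=\Omega(m^{2/7}d)$ nodes. The zones are disjoint, so $Ndm^{2/7}=O(n)$. The reverse inequality is in (3). $\square$

On such networks, relaying adds almost nothing to the cost of the evaluations. The exponent $7/5$ is sharp. If balls have $\Theta(t^a)$ nodes with $a<7/5$, then two distant balls of radius $\Delta/4$ give $\mathcal A=\Omega(n^{1/a})$.

The following table lists orders of magnitude.

| Network | $\mathcal A$ | $\mathcal T$ | Working nodes, $\mathcal A/\mathcal T$ |
|---|---|---|---|
| Complete graph or star | $n^{5/7}$ | $1$ | $n^{5/7}$ |
| Square grid | $n^{5/7}$ | $n^{1/2}$ | $n^{3/14}$ |
| Path or ring | $n$ | $n$ | $1$ |

On the grid, the coefficient of $K^{2/7}$ in the number of activations is at least of order $n^{3/2}$ under independent idling. It is of order $n$ for an optimal centralized method run over a spanning tree, and $n^{5/7+o(1)}$ for Algorithm 3.

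## VII. Conclusion

We determined, on every connected network and up to a factor $n^{o(1)}$, the numbers of activations, rounds and evaluations that second order optimization requires. One exact method, with an activation pattern that can be drawn in advance, attains all three. The savings from idling can be polynomial in $n$, but on networks of bounded degree they require correlated activations.

It remains open whether $\chi_n$ can be made polylogarithmic. It is also open what the optimal costs are when the nodes control their activity only in part, as under the persisting idling studied in [1].
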